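# An exponentially convergent global optimality test for problems with bang-singular-bang optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mayer problems with polynomial data, one bounded control entering linearly, and fixed initial and free terminal state. The optimal trajectory is assumed to be unique, to lie in the interior of the state set, and to satisfy the coercivity condition in Goh's norm. It consists of alternating bang and first-order singular arcs of strict structure, and begins and ends with a bang arc. If the control vector field does not vanish on the singular arcs, we prove that a global verification function of class $C^\infty$ exists, and that the lower bounds of the standard moment–sum-of-squares hierarchy converge exponentially in the degree. No smoothness of the value function is assumed. An example shows that the exponential order cannot be improved. Under an accessibility condition, convergence is at best algebraic if the control field vanishes on a singular arc or the control has a transversal bang-bang switching.

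*2020 Mathematics Subject Classification.* 49K15, 49L20, 49M29, 90C23.

*Key words and phrases.* Bang-singular-bang control, Goh transformation, verification function, sums of squares, convergence rate.

## 1. Introduction

When a bounded control enters the dynamics linearly, optimal controls are typically composed of bang arcs and singular arcs. The local theory of such solutions is well developed. After Goh's transformation [7], coercivity of the second variation implies quadratic growth [1], and Hamiltonian methods give strong local optimality [16]. Felgenhauer [6] used this coercivity to construct a Newton-type iteration for bang-singular-bang controls. She also asked whether it can be confirmed numerically, and derived a Riccati test for this purpose.

A Riccati test cannot exclude a better control far from the computed one. The classical tool for this task is a verification function, that is, a subsolution of the Hamilton–Jacobi equation which is exact along the trajectory [12]. Smooth subsolutions approximate the optimal value from below [20], but an exact smooth one need not exist. For polynomial data, Lasserre, Henrion, Prieur and Trélat [13] turned the search for subsolutions into a convergent hierarchy of semidefinite programs, indexed by a degree $d$.

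The published rates for hierarchies of this type are slow. For discounted problems, Korda, Henrion and Jones [10] obtained $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev [19] improved this to $O(1/\log d)$, and to an algebraic rate under further assumptions which include a Lipschitz gradient of the value function. The sum-of-squares representations in [4] also require a smooth value function. In static polynomial optimization, by contrast, second-order conditions give finite or exponential convergence [14, 2]. We know of no corresponding result for singular optimal controls.

We address two questions: (i) does the coercivity checked by the Riccati test lead to a smooth *global* verification function; and (ii) does it make the hierarchy converge fast?

Both answers are affirmative under the assumptions (H0)–(H4) of Section 2. These require a unique interior optimal trajectory with strictly alternating bang and first-order singular arcs, coercivity, and a control field which does not vanish on the singular arcs. The error is then $O(e^{-cd})$ (Theorem 4.1). For a fixed problem, global optimality up to a tolerance $\varepsilon$ is therefore certified by a semidefinite program of size polylogarithmic in $1/\varepsilon$. The program uses no information on the control structure.

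The reason can be seen for $\dot x=u$, $|u|\le1$, with running cost $x^2$. The value function contains the non-analytic term $|x|^3/3$. However, each of the analytic functions $\pm x^3/3$ is a subsolution, and each is exact along the singular arc and along one adjacent bang arc. In Section 3 we construct such functions for nonlinear systems and interpolate between them. Section 4 extends them to the whole state set and converts them into polynomial certificates. Section 5 shows that the condition (H4) is necessary under accessibility (Corollary 5.4), and that the exponential order is sharp (Section 5.2).

Several ingredients are classical. The reduction of the state space goes back to Kelley [9], and fields of extremals around a singular surface are treated in [16, 18]. Bernard [3] showed for Tonelli Hamiltonians that exact subsolutions can be smoother than solutions. The scheme of writing a function as a sum of smooth squares, truncating, and absorbing the remainder is taken from Bach and Rudi [2]. Squared kernels are used as in [5], and the cutoff functions are those of Ehrenpreis [8, Section 1.4].

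*Notations.* As in [6], $\nabla g$ is the transposed Jacobian and $[f,g]=\nabla g^Tf-\nabla f^Tg$. The norm of $L_2$ is $\|\cdot\|_2$. The letters $c,C$ denote positive constants which may change from line to line. A function has a *nondegenerate zero* at $x_0$ if its value and gradient vanish there and its Hessian is positive definite. An analytic function with this property equals $|H(x)^{1/2}(x-x_0)|^2$ near $x_0$, where $H$ is analytic and positive definite. It is thus a sum of $n$ squares of analytic functions, which depend analytically on any analytic parameters.

## 2. Statement of the problem. Assumptions

We study the problem

**(CP)** $\qquad$ minimize $J(u):=k(x(1))$

subject to
$$\dot x=f(x)+g(x)u,\qquad x(0)=a,\qquad |u(t)|\le1,\qquad x(t)\in X\subset\mathbb R^n. \tag{2.1}$$

**(H0)** *The data $f,g,k$ are polynomial, and $X=\{h_1\ge0,\dots,h_r\ge0\}$ with polynomials $h_j$ and $h_1=1-|x|^2$. There is a global minimizer $(x^*,u^*)$ with $x^*(t)\in\operatorname{int}X$ for all $t$.*

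After rescaling, any ball can replace the unit ball. Problems without state constraints are covered if their trajectories are uniformly bounded.

Put $J^*=J(u^*)$ and $\gamma(t)=(t,x^*(t))$. The adjoint function and the switching function are given by
$$\dot p=-\nabla_x(f+gu^*)\,p,\qquad p(1)=-\nabla k(x^*(1)),\qquad \sigma=p^Tg(x^*).$$
The maximum principle gives $u^*\sigma=|\sigma|$. Moreover,
$$\dot\sigma=p^T[f,g],\qquad \ddot\sigma=p^T[f,[f,g]]-Ru^*,\qquad R:=-p^T[g,[f,g]]. \tag{2.2}$$

**(H1)** (strict structure) *There is $m>0$ such that $[0,1]$ is divided into finitely many maximal closed intervals of positive length, each of which is bang ($u^*\equiv1$ or $u^*\equiv-1$) or singular ($|u^*|\le1-m$). The first and the last are bang, and at least one is singular. On the singular intervals, $R<0$. Outside them, $\sigma$ vanishes only at bang-bang switching points, and $\dot\sigma\ne0$ there.*

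For $v\in L_\infty$, let $x^\varepsilon$ be the trajectory of $u^*+\varepsilon v$. Put $z=\partial_\varepsilon x^\varepsilon|_{\varepsilon=0}$ and $y(t)=\int_0^tv\,ds$.

**(H2)** (coercivity) *For all $v\in L_\infty$ vanishing outside the singular intervals,*
$$J''(v):=\frac{d^2}{d\varepsilon^2}J(u^*+\varepsilon v)\Big|_{\varepsilon=0}\ \ge\ m\big(\|y\|_2^2+y(1)^2\big).$$

**(H3)** (uniqueness) *The trajectory $x^*$ is the only optimal one.*

**(H4)** *There is no bang-bang switching point, and $g(x^*(t))\neq0$ on the singular intervals.*

For a bang-singular-bang control, $J''$ is twice the Goh form $\Omega$ of [6]. In this case (H2) follows from the Riccati test [6, Theorem 4.5], and it implies the inequality $R<0$ in (H1) [6, Lemma 4.3].

Goh's substitution $z=\zeta+g(x^*)y$ leads to a linear equation for $\zeta$ with input $y$ and bounded coefficients. Hence (H2) implies
$$J''(v)\ge c\big(\|z\|_2^2+|z(1)|^2\big). \tag{2.3}$$

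Define the vector fields $D_u=\partial_t+(f+gu)^T\nabla_x$ and $D_\pm=D_{\pm1}$. A $C^1$ function $\varphi(t,x)$ is a *subsolution* if
$$D_u\varphi\ge0\ \text{ on }[0,1]\times X\times[-1,1],\qquad \varphi(1,\cdot)\le k\ \text{ on }X. \tag{2.4}$$
A subsolution is nondecreasing along admissible trajectories, so $\varphi(0,a)\le J^*$. It is called *exact* if equality holds.

Call $1$, $h_1,\dots,h_r$, $t(1-t)$ and $1-u^2$ the *generators*. Let $\mathcal Q_d$ be the cone of finite sums of polynomials $bq^2$ of degree at most $d$, where $b$ is a generator and $q\in\mathbb R[t,x,u]$. Define $\mathcal Q_d^X\subset\mathbb R[x]$ in the same way with $1,h_1,\dots,h_r$. By Putinar's theorem [17], a polynomial which is strictly positive on $[0,1]\times X\times[-1,1]$ lies in some $\mathcal Q_d$. The same holds for $X$ and $\mathcal Q^X_d$.

The sum-of-squares side of the hierarchy of [13] is
$$J_d=\sup\{\varphi(0,a):\ \varphi\in\mathbb R[t,x],\ \deg\varphi\le d,\ D_u\varphi\in\mathcal Q_d,\ k-\varphi(1,\cdot)\in\mathcal Q_d^X\}. \tag{2.5}$$
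Let $\hat J_d$ be the supremum of $\varphi(0,a)$ over all polynomial subsolutions of degree at most $d$. Then $J_d\le\hat J_d\le J^*$.

## 3. Local verification functions

In this section we assume (H0), (H1), (H2) and (H4). There are then times $0=t_0<t_1<\dots<t_{2\ell+1}=1$ such that the intervals $I_i=[t_{2i-1},t_{2i}]$, $1\le i\le\ell$, are singular, and $u^*\equiv u_j\in\{-1,1\}$ on $B_j=[t_{2j},t_{2j+1}]$, $0\le j\le\ell$.

By (2.2), $u^*=p^T[f,[f,g]]/R$ on $I_i$. Thus $(x^*,p)$ solves an analytic differential equation there, and the restrictions of $x^*,p,u^*$ to $I_i$ extend analytically beyond its ends. We will also use repeatedly that the $x$-gradient of a first integral of $D_{u_j}$ solves the adjoint equation along $\gamma(B_j)$.

### 3.1. The singular arcs

**Lemma 3.1.** *There are analytic functions $S_i$, $w_i$ and $\rho_i>0$ near $\gamma(I_i)$, and analytic first integrals $k_j$ of $D_{u_j}$ near $\gamma(B_j)$, with the following properties.*

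(a) *On $\gamma(I_i)$ we have $S_i=J^*$, $\nabla_xS_i=-p$, $w_i=0$ and $D_uw_i=u-u^*(t)$.*

(b) *$D_uS_i=\rho_iw_i^2$ for all $u$.*

(c) *$k_\ell(1,\cdot)=k$, and $k_{i-1}=S_i$ on $\Sigma_i:=\{w_i=0\}$ near $\gamma(t_{2i-1})$.*

(d) *$(k_i-S_i)(t_{2i},\cdot)$ has a nondegenerate zero at $x^*(t_{2i})$.*

*Proof.* We argue by backward induction on $i$. The hypothesis is that $k_i=J^*$ and $\nabla_xk_i=-p$ on $\gamma(B_i)$, and that
$$Q_i(v):=\frac{d^2}{d\varepsilon^2}k_i\big(t_{2i},x^\varepsilon(t_{2i})\big)\Big|_{\varepsilon=0}\ge m_i\Big(\int_0^{t_{2i}}|z|^2dt+|z(t_{2i})|^2\Big) \tag{3.1}$$
for some $m_i>0$ and all $v$ vanishing outside $I_1\cup\dots\cup I_i$. For $i=\ell$, define $k_\ell$ by (c). Then $Q_\ell=J''$, and (3.1) follows from (2.3).

Fix $i$ and write $I=I_i=[t',t'']$. Put
$$\hat k(x)=k_i(t'',x)-\tfrac{m_i}{4}|x-x^*(t'')|^2 .$$
The form $\hat Q$ defined with $\hat k$ in place of $k_i(t'',\cdot)$ satisfies (3.1) with the constant $m_i/2$.

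*Step 1: coordinates.* By (H4) there is an analytic $n\times(n-1)$ matrix $E(t)$ whose columns complete $g(x^*(t))$ to a basis. Near $\gamma(I)$ introduce coordinates $(t,\xi,\eta)$ by
$$x=\exp(\eta g)\big(x^*(t)+E(t)\xi\big),$$
using the analytic extension of $x^*|_I$. Then $g=\partial_\eta$, and the system becomes
$$\dot\xi=F(t,\xi,\eta),\qquad\dot\eta=G(t,\xi,\eta)+u,\qquad F(t,0,0)=0 .$$
Since $\sigma=0$ on $I$, the covector $-p$ has components $(\pi(t),0)$. The adjoint equation reads $\dot\pi=-F_\xi^T\pi$ and $\pi^TF_\eta=0$.

Let $v$ be supported in $I$, and let $(\delta\xi,\delta\eta)$ be the components of $z$. Then $\delta\eta$ is an arbitrary Lipschitz function vanishing at $t'$, and
$$\delta\dot\xi=F_\xi\delta\xi+F_\eta\delta\eta,\qquad\delta\xi(t')=0 .$$
The pairs $(\delta\eta,\delta\eta(t''))$ are dense in $L_2(I)\times\mathbb R$. The usual formula for the second variation $\hat Q$ therefore gives
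$$\hat k''[\delta\xi(t''),b]^2+\int_I(\pi^TF)''[\delta\xi,\delta\eta]^2dt\ \ge\ c\big(\|\delta\eta\|_2^2+b^2\big) \tag{3.2}$$
for all $(\delta\eta,b)\in L_2(I)\times\mathbb R$. Here the double primes denote Hessians in $(\xi,\eta)$.

Taking $\delta\eta=0$ shows $\hat k_{\eta\eta}>0$. Taking $b=0$ and $\delta\eta$ supported in short intervals shows $\pi^TF_{\eta\eta}\ge c$ on $I$. Since $\hat k_\eta=0$ at the reference point, we can write
$$\hat k=\hat S(\xi)+\hat\rho\,(\eta-\hat Y(\xi))^2$$
with analytic $\hat S$, $\hat Y$ and $\hat\rho>0$. Likewise, the local minimum $\mathcal H(t,\xi,\pi)=\min_\eta\pi^TF(t,\xi,\eta)$ is analytic near the curve $(t,0,\pi(t))$.

*Step 2: construction of $S_i$.* We solve
$$S_t+\mathcal H(t,\xi,S_\xi)=0,\qquad S(t'',\cdot)=\hat S$$
by characteristics. The curve $(0,\pi(t))$ is a characteristic. It suffices to show that, for every $\tau\in[t',t'')$, the characteristic map $\xi(t'')\mapsto\xi(\tau)$ is regular at $0$.

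Suppose it is not. Then the linearized characteristic system has a solution $(\delta\xi,\delta\pi)$ with
$$\delta\xi(\tau)=0,\qquad \delta\xi(t'')\neq0,\qquad \delta\pi(t'')=\hat S''\delta\xi(t'').$$
Let $\delta\eta$ be the associated linearization of the minimizer in $\mathcal H$, and put $b=\hat Y'\delta\xi(t'')$. Direct differentiation gives
$$\tfrac{d}{dt}(\delta\pi^T\delta\xi)=-(\pi^TF)''[\delta\xi,\delta\eta]^2,\qquad (\delta\pi^T\delta\xi)(t'')=\hat k''[\delta\xi(t''),b]^2 .$$
Extend $\delta\xi$ and $\delta\eta$ by zero to $[t',\tau]$. Then the left side of (3.2) vanishes. Hence $\delta\eta=0$ and $\delta\xi=0$, a contradiction.

Thus $S_i=S(t,\xi)$ exists and is analytic near $\gamma(I)$. Let $Y(t,\xi)$ be the minimizer in $\mathcal H(t,\xi,S_\xi)$, and put $w_i=\eta-Y$. Then
$$D_uS_i=S_t+S_\xi^TF=\rho_iw_i^2$$
with $\rho_i>0$. This gives (b), and (a) follows from the construction. At $t''$ we have
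$$k_i-S_i=\tfrac{m_i}4|x-x^*(t'')|^2+\hat\rho\,(\eta-\hat Y)^2,$$
which proves (d).

*Step 3: the induction hypothesis for $i-1$.* By (a), both fields $D_\pm$ are transversal to $\Sigma_i$ along $\gamma(I)$. So (c) defines $k_{i-1}$ near $\gamma(B_{i-1})$. By (b), $k_{i-1}-S_i=O(w_i^3)$ near $\gamma(t')$. Consequently $k_{i-1}$ has the required value and gradient.

Let $i\ge2$, and let $v=v_0+v_1$, where $v_0$ is supported in the earlier singular intervals and $v_1$ in $I$. Along $x^\varepsilon$,
$$\hat k(x^\varepsilon(t''))=S_i(t',x^\varepsilon(t'))+\int_I\rho_iw_i^2\,dt+\hat\rho\,(\eta-\hat Y)^2\big|_{t''}.$$
Differentiate twice in $\varepsilon$. Since $k_{i-1}$ is a first integral which agrees with $S_i$ to second order at $\gamma(t')$, we obtain
$$\hat Q(v)=Q_{i-1}(v_0)+2\int_I\rho_i\,\delta w^2dt+2\hat\rho\,\big(\delta\eta(t'')-\hat Y'\delta\xi(t'')\big)^2, \tag{3.3}$$
where $\delta w=\delta\eta-Y_\xi\delta\xi$.

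By the choice of $v_1$, the function $\delta w$ can be any Lipschitz function with the given initial value. Let it be bounded and vanish outside two short intervals at the ends of $I$. As these shrink, $\delta\xi$ converges uniformly to a limit which does not depend on $\delta w(t'')$. With a suitable value $\delta w(t'')$, the last two terms of (3.3) therefore tend to zero. Hence
$$Q_{i-1}(v_0)\ge\frac{m_i}2\int_0^{t'}|z|^2dt .$$
On $B_{i-1}$ the function $z$ solves a homogeneous linear equation, so $\int_{B_{i-1}}|z|^2dt\ge c|z(t_{2i-2})|^2$. This proves (3.1) for $i-1$. $\square$

### 3.2. The junctions

**Lemma 3.2.** *For $1\le i\le\ell$ and $j\in\{i-1,i\}$, let $\hat t$ be the common end of $I_i$ and $B_j$. There are analytic functions $\psi_{ij}$ near $\gamma(I_i\cup B_j)$ with the following properties.*

(a) *$\psi_{ij}=J^*$ and $\nabla_x\psi_{ij}=-p$ on $\gamma(I_i\cup B_j)$.*

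(b) *$D_{u_j}\psi_{ij}$ is the square of an analytic function, and $D_{-u_j}\psi_{ij}=2|\sigma|$ on $\gamma(B_j)$.*

(c) *Near $\gamma(I_i)$ we have $\psi_{ij}=S_i+w_i^3\Theta$ and $D_u\psi_{ij}=w_i^2\rho^u$ with analytic $\Theta$ and $\rho^u$. Here $\rho^{-u_j}>0$ on $\gamma(I_i)$, and $\rho^{u_j}>0$ on $\gamma(I_i\setminus\{\hat t\})$.*

(d) *For $i<\ell$ and $t\in B_i$, the function $(\psi_{i+1,i}-\psi_{ii})(t,\cdot)$ has a nondegenerate zero at $x^*(t)$. The function $k-\psi_{\ell\ell}(1,\cdot)$ has one at $x^*(1)$.*

*Proof.* Consider the map $(q,\theta)\mapsto\exp(\theta D_{u_j})q$ with $q\in\Sigma_i$. By transversality it is a local diffeomorphism at each point of the compact set
$$\big(\gamma(I_i)\times\{0\}\big)\cup\big(\{\gamma(\hat t)\}\times(B_j-\hat t)\big).$$
It maps this set bijectively onto $\gamma(I_i\cup B_j)$. Hence $(q,\theta)$ are analytic coordinates on a neighborhood, and $D_{u_j}=\partial_\theta$.

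Let $\tau$ be the time component of $q$. For a small $\nu>0$, define
$$\psi_{ij}=S_i(q)+\frac\nu3\,\theta^3(\tau-\hat t)^2 . \tag{3.4}$$
Then $D_{u_j}\psi_{ij}=\nu\theta^2(\tau-\hat t)^2$ is a square.

Near $\gamma(I_i)$, the quotient $\theta/w_i$ is analytic and nonzero. The difference $\psi_{ij}-S_i$ vanishes for $\theta=0$, and its $\theta$-derivative is $O(\theta^2)$. So it has the form $w_i^3\Theta$, and
$$\rho^u=\rho_i+3\Theta\,D_uw_i+w_i\,D_u\Theta .$$
On $\gamma(I_i)$, the function $\rho^u$ is affine in $u$ and equals $\rho_i$ for $u=u^*(t)$. For $u=u_j$ it equals $\nu(t-\hat t)^2/(u_j-u^*(t))^2$, which is less than $\rho_i$ if $\nu$ is small. Since $u^*(t)$ lies strictly between $u_j$ and $-u_j$, it follows that $\rho^{-u_j}>\rho_i$. This proves (c), and also (a) on $\gamma(I_i)$.

The first term in (3.4) is a first integral of $D_{u_j}$. The second vanishes together with its gradient on $\gamma(B_j)$. This proves (a) on $\gamma(B_j)$, where we then have
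$$D_{-u_j}\psi_{ij}=-2u_j\,g^T\nabla_x\psi_{ij}=2|\sigma| .$$

It remains to prove (d). For $\nu=0$, the differences in (d) are restrictions of the first integral $k_i-\psi_{ii}$. At $t=t_{2i}$ this function equals $k_i-S_i+O(w_i^3)$, so it has a nondegenerate zero by Lemma 3.1(d). The flow carries this property along $B_i$. It persists for small $\nu>0$, because the $\nu$-terms do not change values and gradients on $\gamma(B_i)$. $\square$

Arrange these functions in the order $\psi_{10},\psi_{11},\psi_{21},\psi_{22},\dots,\psi_{\ell\ell}$. Two consecutive ones share one of the intervals $I_i$ or $B_i$. We define a family $\Psi(s;t,x)$, $s\in\mathbb R$, as follows. It starts with $\psi_{10}$. While $s$ crosses the middle third of a shared interval, it passes from one function to the next, affinely in $s$. Otherwise it is constant in $s$.

Put $\gamma(s)=\gamma(0)$ for $s<0$ and $\gamma(s)=\gamma(1)$ for $s>1$.

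**Proposition 3.3.** *There is $\delta_1>0$ such that $\Psi(s;\cdot)$ is holomorphic and uniformly bounded on the complex ball of radius $\delta_1$ about $\gamma(s)$. For all but finitely many $s$, on this ball,*
$$(\partial_s+D_\pm)\Psi(s;\cdot)=\sum_{j=1}^{n+2}e^\pm_j(s;\cdot)^2 . \tag{3.5}$$
*The functions $e_j^\pm$ are holomorphic in $(t,x)$, real for real arguments, uniformly bounded, and Borel in $s$.*

*Proof.* The range of $s$ splits into the closed middle thirds and the closed intervals between them. By compactness, it suffices to find representations locally in $s$ on each piece.

Where $\Psi=\psi_{ij}$, the function $D_{u_j}\Psi$ is a square. By Lemma 3.2(b),(c), the function $D_{-u_j}\Psi$ is either positive at $\gamma(s)$ or equals $w_i^2$ times a positive function. So it is locally a square as well.

On a middle third, write $\Psi=(1-\chi(s))\psi+\chi(s)\tilde\psi$, where $\chi'$ is a positive constant. If the shared interval is $I_i$, then
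$$(\partial_s+D_\pm)\Psi=w_i^2\big[(1-\chi)\rho^{\pm1}+\chi\tilde\rho^{\pm1}+\chi'w_i(\tilde\Theta-\Theta)\big],$$
and the bracket is positive at $\gamma(s)$.

If the shared interval is $B_i$, the expression for $u=-u_i$ equals $2|\sigma(s)|>0$ at $\gamma(s)$. For $u=u_i$ it is the sum of two squares and of $\chi'(\tilde\psi-\psi)$. The last term is a sum of $n$ squares by Lemma 3.2(d). $\square$

## 4. A global optimality test

### 4.1. Main result

**Theorem 4.1.** *Suppose that* (H0)–(H4) *hold. Then:*

(i) *There is an exact subsolution of class $C^\infty$.*

(ii) *There are constants $c,C,d_0>0$ such that*
$$0\le J^*-J_d\le Ce^{-cd}\qquad\text{for all } d\ge d_0 .$$

By weak duality, the moment relaxations dual to (2.5) converge at least as fast. For any admissible control $\hat u$, such as one computed by a Newton iteration, the number $J(\hat u)-J_d$ is an upper bound for the true error $J(\hat u)-J^*$. It overestimates that error by at most $Ce^{-cd}$. A tolerance $\varepsilon$ thus requires $d=O(\log(1/\varepsilon))$ and matrices of order $O(\log^{n+2}(1/\varepsilon))$. The constants depend on the problem, and we do not estimate them.

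The proof needs two preparations. The first one expresses the uniqueness assumption through two fixed polynomials. Put
$$T_\delta=\{(t,x):\ t\in[0,1],\ |x-x^*(t)|<\delta\}.$$

**Lemma 4.2.** *Assume* (H0) *and* (H3)*, and let $\delta>0$. There are polynomials $\underline\varphi,\overline\varphi$ in $(t,x)$ such that $D_u\underline\varphi>0$ and $D_u\overline\varphi>0$ on $[0,1]\times X\times[-1,1]$, and*
$$\underline\varphi(1,\cdot)<k\ \text{ on }X,\qquad \overline\varphi(0,a)>J^*,\qquad \overline\varphi<\underline\varphi\ \text{ on }Z:=([0,1]\times[-1,1]^n)\setminus T_\delta .$$

*Proof.* Multiply $f,g,k$ by a smooth compactly supported function which equals one near $[-1,1]^n$. For $\lambda>0$ define
$$V(t,x)=\inf\Big\{k(\tilde x(1))+\lambda\int_t^1\operatorname{dist}(\tilde x,X)\,ds\Big\},\qquad t\le1,$$
$$W(t,x)=\inf\Big\{\lambda|\tilde x(0)-a|+\lambda\int_0^t\operatorname{dist}(\tilde x,X)\,ds\Big\},\qquad t\ge0 .$$
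Both infima are taken over the trajectories of the modified system with $\tilde x(t)=x$. The functions $V$ and $W$ are locally Lipschitz. By dynamic programming, $D_uV$ and $D_u(-W)$ are at least $-\lambda\operatorname{dist}(x,X)$ almost everywhere, for all $|u|\le1$.

We claim that $\min_Z(V+W)>J^*$ for some $\lambda$. Otherwise there are $\lambda_j\to\infty$ and trajectories on $[0,1]$ which meet $Z$ and have total penalized cost at most $J^*+1/j$. The system is control-affine, so a subsequence converges uniformly to a trajectory. The limit is admissible, has cost at most $J^*$ and meets $Z$. This contradicts (H3).

Fix such a $\lambda$, and choose $\epsilon>0$ with $V+W\ge J^*+7\epsilon$ on $Z$. Mollify $V$ using earlier times and $W$ using later times. On $[0,1]\times X$, the differential inequalities then hold with a right side which tends to zero with the mollification radius. Add $\epsilon t/2$ and approximate in $C^1$ by polynomials.

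This yields $\underline\varphi$ and $\overline\varphi$ with strictly positive $D_u$-derivatives. On $[0,1]\times[-1,1]^n$ they are within $\epsilon$ of $V-2\epsilon$ and $J^*-W+2\epsilon$, respectively. Since $V(1,\cdot)=k$ and $W(0,a)=0$, the three remaining inequalities follow. $\square$

### 4.2. Approximation by sums of squares

Consider smooth functions $F$ which depend on $N\in\mathbb N$ and possibly on further parameters. We call the family *tame* if
$$|\partial^\alpha F|\le C(CN)^{|\alpha|}\qquad\text{for }|\alpha|\le N,$$
with $C$ independent of $N$ and of the parameters. Sums and products of tame families are tame, and so are their integrals against measures of bounded mass. Call a family of maps *uniformly analytic* if they extend holomorphically, with a common bound, to balls of a common radius about each point. Such families are tame by Cauchy's estimates.

If $F$ is tame and $A$ is uniformly analytic, then $F\circ A$ is tame. To see this at a point $z_0$, replace $F$ by its Taylor polynomial of order $N$ at $A(z_0)$. On the polydisc about $z_0$ of small radius $\varrho$, the resulting composition is bounded by $Ce^{CN\varrho}$. Cauchy's estimate with $\varrho=c|\alpha|/N$ gives the assertion.

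For $\beta>0$, let $\kappa_N$ be the convolution of the following functions:

- the indicator function of $[-\beta/2,\beta/2]$;
- $N$ copies of the uniform density on $[-\beta/4N,\beta/4N]$;
- a fixed even smooth probability density supported in $(-\beta/8,\beta/8)$.

Then $\kappa_N$ is even, is supported in $(-\beta,\beta)$, and equals one on $[-\beta/8,\beta/8]$. Moreover, $|\kappa_N^{(j)}|\le(4N/\beta)^j$ for $j\le N$. Hence
$$K_N:=\kappa_N^2\Big/\int\kappa_N^2$$
is an even probability density which is the square of a tame function. For a vector $\omega$ we write $K_N(\omega)=\prod_jK_N(\omega_j)$.

Let $\mathcal B=[0,1]\times[-1,1]^{n+1}$ be the box of the variables $(t,x,u)$. A sequence $F_N$ is *representable* on a relatively open subset of $\mathcal B$ if there
$$F_N=\sum_b b\int e_{b,N}(\cdot\,;\lambda)^2\,d\mu_{b,N}(\lambda). \tag{4.1}$$
Here $b$ runs through the generators, the $e_{b,N}$ are tame and measurable in $\lambda$, and the $\mu_{b,N}$ are positive measures of bounded mass.

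**Lemma 4.3.**

(a) *If $F_N$ is tame on a box, there are polynomials $P_N$ of degree $O(N)$, depending linearly on $F_N$, such that $\|F_N-P_N\|_{C^1}\le e^{-N}$ for large $N$.*

(b) *If $F_N$ is representable near each point of $\mathcal B$, then it is representable on $\mathcal B$.*

(c) *Let $F_N$ be representable on $\mathcal B$, and let $P_N$ be polynomials of degree $O(N)$ with $|P_N-F_N|\le Ce^{-N}$ on $\mathcal B$. Then $P_N+e^{-N/2}\in\mathcal Q_{C'N}$ for some $C'$ and all large $N$.*

*Parts* (b) *and* (c) *also hold for the box $[-1,1]^n$ and the cones $\mathcal Q^X_d$.*

*Proof.* We normalize the box to $[-1,1]^q$ and denote the product Chebyshev polynomials by $T_\alpha$.

(a) The function $F_N(\cos\theta_1,\dots,\cos\theta_q)$ is tame. After $N$ integrations by parts, the coefficient of $T_\alpha$ in $F_N$ is at most $C(CN/|\alpha|_\infty)^N$. Also $\|T_\alpha\|_{C^1}\le C|\alpha|_\infty^2$ for $\alpha\neq0$. Truncation at $|\alpha|_\infty\le LN$ therefore leaves an error $O(N^{q+2}(C/L)^N)$. Choose $L=e^2C$.

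(b) Take a finite cover by sets on which (4.1) holds. Choose $\beta$ so small that every cube of side $2\beta$, intersected with $\mathcal B$, lies in one of them. Write
$$F_N(z)=\int F_N(z)K_N(z-\omega)\,d\omega,$$
and use for each $\omega$ a representation valid on the corresponding cube. The new factors $e_{b,N}(z;\lambda)\prod_j\kappa_N(z_j-\omega_j)$, extended by zero, are tame.

(c) Replace each $e_{b,N}$ in (4.1) by the polynomial from (a). An integral of squares of polynomials of bounded degree has a positive semidefinite Gram matrix, so it is a finite sum of squares. We obtain $\tilde P_N\in\mathcal Q_{CN}$ with $|P_N-\tilde P_N|\le Ce^{-N}$ on $\mathcal B$. The absolute values of the Chebyshev coefficients of $P_N-\tilde P_N$ thus sum to $O(N^qe^{-N})$.

It remains to note that $1\pm T_\alpha\in\mathcal Q_{2|\alpha|}$. Indeed,
$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12\sum_i\big(1-T_{\alpha_i}(z_i)^2\big)\prod_{j<i}T_{\alpha_j}(z_j)^2 .$$
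Each $1-T_{\alpha_i}(z_i)^2$ is $1-z_i^2$ times a square, and $1-z_i^2\in\mathcal Q_2$. $\square$

### 4.3. Proof of Theorem 4.1

*Step 1: constants.* Take $\Psi$ and $\delta_1$ from Proposition 3.3, and write $\psi=\psi_{\ell\ell}(1,\cdot)$. Choose $\delta\le\delta_1/8$ such that $\overline{T_{2\delta}}\subset[0,1]\times X$ and
$$k-\psi>0\qquad\text{for }0<|x-x^*(1)|\le2\delta .$$
Take $\underline\varphi$ and $\overline\varphi$ from Lemma 4.2. Both increase along $\gamma$, so $\underline\varphi<J^*<\overline\varphi$ on $\gamma$.

Choose $\delta_2<\delta$ such that, on the closed ball $U$ of radius $\delta_2$ about $x^*(1)$, we have $\underline\varphi(1,\cdot)<\psi<\overline\varphi(1,\cdot)$ and $k-\psi$ is a sum of analytic squares. Finally, choose the kernel width $\beta$ so small that the following conditions hold.

1. $|\gamma(t)-\gamma(s)|\le\delta_1/4$ for $|t-s|\le\beta$, and $\Psi$ is constant in $s$ for $s\le\beta$ and for $s\ge1-\beta$.
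2. $\underline\varphi-\overline\varphi\ge2\beta$ on $Z$.
3. $\underline\varphi+2\beta\le J^*\le\overline\varphi-2\beta$ at $(0,a)$, and $\underline\varphi(1,\cdot)+2\beta\le\psi\le\overline\varphi(1,\cdot)-2\beta$ on $U$.
4. $k-\max\{\psi,\underline\varphi(1,\cdot)\}\ge2\beta$ for $\delta_2/2\le|x-x^*(1)|\le2\delta$.

*Step 2: definition of the subsolutions.* For $\omega\in\mathbb R^3$ put
$$M(\omega)=\max\{\omega_2,\min\{\omega_1,\omega_3\}\},\qquad M_N=M*K_N .$$
Almost everywhere, $\nabla M$ is one of the three coordinate unit vectors. Since $K_N$ is even,
$$M_N(\omega)=\omega_1\ \text{ if }\omega_2+2\beta\le\omega_1\le\omega_3-2\beta,\qquad M_N(\omega)=\omega_2\ \text{ if }\omega_3+2\beta\le\omega_2 . \tag{4.2}$$
With $A(s;t,x)=(\Psi(s;t,x),\underline\varphi(t,x),\overline\varphi(t,x))$, define on $T_{2\delta}$
$$\varphi_N(t,x)=\int M_N(A(s;t,x))\,K_N(t-s)\,ds=\iint M(\omega)\,K_N(A-\omega)\,K_N(t-s)\,d\omega\,ds . \tag{4.3}$$

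By condition 2 and (4.2), $\varphi_N=\underline\varphi$ on $T_{2\delta}\setminus T_\delta$. We extend $\varphi_N$ by $\underline\varphi$ outside the tube. By condition 1, $A(s;\cdot)$ is uniformly analytic where $|t-s|\le\beta$, and $s,\omega$ range over bounded sets. Hence $\varphi_N$ is smooth and tame on $[0,1]\times[-1,1]^n$. By condition 3, $\varphi_N(0,a)=J^*$.

*Step 3: $D_u\varphi_N$ is representable.* Differentiate the first integral in (4.3), use $\partial_tK_N(t-s)=-\partial_sK_N(t-s)$, and integrate by parts in $s$. On $T_{2\delta}$ this gives
$$D_u\varphi_N=\iint\nabla M(\omega)^T\big[(\partial_s+D_u)A\big]\,K_N(A-\omega)\,K_N(t-s)\,d\omega\,ds .$$

For fixed $(s,\omega)$, the product of the kernels is the square of a tame function. The factor in front of it is one of
$$(\partial_s+D_u)\Psi,\qquad D_u\underline\varphi,\qquad D_u\overline\varphi .$$
The last two belong to a fixed cone $\mathcal Q_d$ by Putinar's theorem. For the first, use (3.5) together with
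$$D_u=\tfrac{1+u}2D_++\tfrac{1-u}2D_-,\qquad \tfrac{1\pm u}2=\tfrac14\big((1\pm u)^2+(1-u^2)\big).$$
Thus $D_u\varphi_N$ is representable over $T_{2\delta}$. Outside $\overline{T_\delta}$ it equals $D_u\underline\varphi$. By Lemma 4.3(b), it is representable on $\mathcal B$.

*Step 4: $k-\varphi_N(1,\cdot)$ is representable.* In the interior of $U$ this function equals $k-\psi$, by condition 3. For $|x-x^*(1)|>\delta$ it equals $k-\underline\varphi(1,\cdot)$, to which Putinar's theorem applies.

For $\delta_2/2<|x-x^*(1)|<2\delta$, write $A(x)=A(1;1,x)$. Then
$$k(x)-\varphi_N(1,x)=\int\big(k(x)-M(\omega)\big)\,K_N(A(x)-\omega)\,d\omega .$$
Since $M(\omega)\le\max\{\omega_1,\omega_2\}$, condition 4 gives $k(x)-M(\omega)\ge\beta$ on the support of the kernel. The square root of this factor is uniformly analytic there, so the integrand is the square of a tame function. Again Lemma 4.3(b) applies.

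*Step 5: conclusion.* Steps 3 and 4 imply (2.4). So every $\varphi_N$ is an exact subsolution, which proves (i).

Let $P_N$ approximate $\varphi_N$ as in Lemma 4.3(a), and put
$$\varphi=P_N+(t-2)e^{-N/2}.$$
By Lemma 4.3(c), for large $N$,
$$D_u\varphi=D_uP_N+e^{-N/2}\in\mathcal Q_{CN},\qquad k-\varphi(1,\cdot)=k-P_N(1,\cdot)+e^{-N/2}\in\mathcal Q^X_{CN}.$$
Since $\varphi(0,a)\ge J^*-3e^{-N/2}$, assertion (ii) follows. $\square$

## 5. Limits of the convergence rate

### 5.1. Lower bounds

The bounds in this section hold for $\hat J_d$. They concern all polynomial subsolutions, whatever certificate of positivity is used. For a time $t_*\in(0,1)$, consider the accessibility condition

**(A)** *The Lie algebra generated by $D_+$ and $D_-$ spans $\mathbb R^{1+n}$ at $\gamma(t_*)$.*

We call $\varepsilon=J^*-\varphi(0,a)$ the *gap* of a subsolution $\varphi$. For lower bounds it suffices to treat $0<\varepsilon\le1$, since a small constant can always be subtracted from $\varphi$.

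**Lemma 5.1.** *Assume* (H0) *and* (A)*. There are a compact set $\mathcal K$ with nonempty interior and constants $C,C_1$ with the following property. Every polynomial subsolution of degree at most $d$ and gap at most one satisfies $|\varphi|\le C$ on $\mathcal K$, and*
$$|\partial^\alpha\varphi|\le C\Lambda^{|\alpha|}\quad(|\alpha|\le3)\qquad\text{on the ball of radius }1/\Lambda\text{ about }\gamma(t_*), \tag{5.1}$$
*where $\Lambda=C_1d^{C_1}$.*

*Proof.* By Krener's theorem [11], some composition of $n+1$ flows of $D_\pm$, started at $\gamma(t_*)$, has a nonzero Jacobian for some times in a prescribed small cube $(0,h)^{n+1}$. By analyticity, the Jacobian is nonzero on a dense subset of the cube. The image $\mathcal K$ of the closed cube is therefore compact, subanalytic and the closure of its interior. It contains $\gamma(t_*)$.

The points of $\mathcal K$ are reachable from $(0,a)$, so $\varphi\ge J^*-1$ there. If $h$ is small, the control $u^*$ leads from these points to time $1$ within $X$. Hence $\varphi\le\max_Xk$ on $\mathcal K$.

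Pawłucki and Pleśniak [15] proved that every compact subanalytic set which is the closure of its interior admits a Markov inequality:
$$\max_{\mathcal K}|\partial_jP|\le C_1d^{C_1}\max_{\mathcal K}|P|\qquad\text{for }\deg P\le d .$$
Iterating it and expanding $\varphi$ at $\gamma(t_*)$ gives (5.1). $\square$

We enlarge $C_1$ so that the ball in (5.1) lies in $(0,1)\times X$. We shall use the elementary bound
$$|\nabla F(0)|\le F(0)/\varrho+\varrho\sup|\nabla^2F|, \tag{5.2}$$
valid for $F\ge0$ on a ball of radius $\varrho$ about $0$.

**Lemma 5.2.** *Assume* (H0)*. Let a subsolution with gap $0<\varepsilon\le1$ satisfy* (5.1) *for some $\Lambda\ge1$, with the ball contained in $(0,1)\times X$. Then*
$$|\nabla_x\varphi(\gamma(t))+p(t)|\le C\Lambda\sqrt\varepsilon\qquad\text{for }|t-t_*|\le c/\Lambda . \tag{5.3}$$
*If, for one choice of sign, $1\pm u^*\ge m$ on a fixed one-sided neighborhood of $t_*$, then for that sign*
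$$D_\pm\varphi(\gamma(t_*))\le C\Lambda\sqrt\varepsilon . \tag{5.4}$$

*Proof.* For $x$ near $x^*(t)$, let $k^*(t,x)$ be the cost of following $u^*$ from $(t,x)$. Its second $x$-derivatives are bounded, and $\nabla_xk^*=-p$ on $\gamma$. The difference $k^*-\varphi$ is nonnegative, and it is at most $\varepsilon$ on $\gamma$. Now (5.2) with $\varrho=c\sqrt\varepsilon/\Lambda$ gives (5.3).

Next,
$$\int_0^1\tfrac{1\pm u^*}2\,D_\pm\varphi(\gamma(t))\,dt\le\int_0^1D_{u^*}\varphi(\gamma(t))\,dt\le\varepsilon .$$
Near $t_*$, the function $t\mapsto D_\pm\varphi(\gamma(t))$ has Lipschitz constant $C\Lambda^2$. Averaging over an interval of length $c\sqrt\varepsilon/\Lambda$ gives (5.4). $\square$

**Theorem 5.3.** *Assume* (H0) *and* (H1)*. Let $t_*$ be either a bang-bang switching point or a point of a singular interval with $g(x^*(t_*))=0$. Then there is no exact subsolution of class $C^2$. If* (A) *holds at $t_*$, then $J^*-\hat J_d\ge c\,d^{-C}$ for all $d\ge1$.*

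*Proof.* Put $\Gamma=g^T\nabla_x\varphi=\frac12(D_+\varphi-D_-\varphi)$. In the second case, $R(t_*)=p^T\nabla g^T\nabla g^Tf\ne0$. Hence $\nabla g\,p\neq0$ at $t_*$, while
$$\nabla_x\Gamma=\nabla g\,\nabla_x\varphi\qquad\text{at }\gamma(t_*). \tag{5.5}$$

Suppose that $\varphi$ is exact and of class $C^2$. The arguments of Lemma 5.2 with zero gap show that $\nabla_x\varphi=-p$ on $\gamma$, and that both functions $D_\pm\varphi\ge0$ vanish at $\gamma(t_*)$. So $\nabla_{(t,x)}\Gamma=0$ at that point. In the first case this contradicts $\Gamma(\gamma(t))=-\sigma(t)$ and $\dot\sigma(t_*)\ne0$. In the second case it contradicts (5.5).

Now let $\varphi$ be a polynomial subsolution of degree at most $d$, and take $\Lambda$ from Lemma 5.1. In both cases (5.4) holds for both signs. Apply (5.2) to $D_\pm\varphi$ with $\varrho=c\varepsilon^{1/4}/\Lambda$. At $\gamma(t_*)$ this yields
$$|\Gamma|\le C\Lambda\sqrt\varepsilon,\qquad|\nabla_{(t,x)}\Gamma|\le C\Lambda^2\varepsilon^{1/4}.$$

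In the second case, (5.3) and (5.5) give $|\nabla g\,p|\le C\Lambda^2\varepsilon^{1/4}$. In the first case, Taylor's formula for $\Gamma$ and (5.3) give
$$c\varrho\le|\sigma(t_*+\varrho)|\le C\Lambda\sqrt\varepsilon .$$
Either way, $\varepsilon\ge c\Lambda^{-8}$. $\square$

Theorems 4.1 and 5.3 combine to a characterization.

**Corollary 5.4.** *Assume* (H0)–(H3)*, and let* (A) *hold for all $t_*\in(0,1)$. Then the following statements are equivalent.*

(a) *Condition* (H4) *holds.*

(b) *$J^*-J_d=O(e^{-cd})$ for some $c>0$.*

(c) *$J^*-\hat J_d$ decays faster than every power of $1/d$.*

(d) *There is an exact subsolution of class $C^\infty$.*

(e) *There is an exact subsolution of class $C^2$.*

The next result limits the rate even when (H4) holds.

**Proposition 5.5.** *Assume* (H0)*,* (H1)*, and* (A) *at some $t_*$. Let $(\bar x,\bar p)$ be the continuation of the first bang arc of $(x^*,p)$ with its constant control $u_0$. Suppose that it exists up to a time $\bar t\le1$ at which $\bar x(\bar t)\in X$ and $u_0\bar\sigma(\bar t)<0$, where $\bar\sigma=\bar p^Tg(\bar x)$. Then $J^*-\hat J_d\ge e^{-Cd}$ for all $d\ge1$.*

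*Proof.* Let $\varphi$ be a polynomial subsolution of degree at most $d$ with gap $0<\varepsilon\le1$. By Lemma 5.1 it is bounded on a fixed cube. By Chebyshev's growth inequality, $\varphi$ and its derivatives up to order three are then bounded by $e^{Cd}$ on any fixed bounded subset of $\mathbb C^{1+n}$.

The functions
$$F_1(t)=D_{u_0}\varphi(t,\bar x(t)),\qquad F_2(t)=\big(\nabla_x\varphi(t,\bar x(t))+\bar p(t)\big)^Tg(\bar x(t))$$
are holomorphic and bounded by $e^{Cd}$ on a fixed complex neighborhood of $[0,\bar t]$. Apply Lemma 5.2 with $\Lambda=e^{Cd}$ at the points of a fixed compact interval inside the first bang arc. There $|F_j|\le e^{Cd}\sqrt\varepsilon$. The two-constants theorem gives $|F_j(\bar t)|\le e^{Cd}\varepsilon^{c}$.

On the other hand,
$$0\le D_{-u_0}\varphi(\bar t,\bar x(\bar t))=F_1(\bar t)-2u_0F_2(\bar t)-2|\bar\sigma(\bar t)| .$$
Thus $|\bar\sigma(\bar t)|\le e^{Cd}\varepsilon^c$, which proves the assertion. $\square$

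### 5.2. Test example

Let $L(s)=s^2+2s^3$, and consider the nonconvex problem
$$\min\ x_2(1)-\tfrac3{32}x_1(1),\qquad \dot x_1=u,\quad\dot x_2=L(x_1),\quad x(0)=(\tfrac14,0),\quad|u|\le1 .$$
Let $X$ be a ball which contains all trajectories in its interior. Let $u^*$ take the values $-1,0,1$ on $[0,\frac14]$, $[\frac14,\frac34]$, $[\frac34,1]$, respectively.

Since $L(\frac14)=\frac3{32}$, we obtain $p_2=-1$ and $\sigma=p_1=u^*L(x_1^*)$. On the singular arc, $R=-2$. As $g=(1,0)^T$, conditions (H1) and (H4) hold. For $v$ supported in $[\frac14,\frac34]$,
$$J''(v)=\int_0^1L''(x_1^*)\,y^2dt\ge2\|y\|_2^2\ge\|y\|_2^2+\tfrac14y(1)^2,$$
which gives (H2).

We now show that $x^*$ is the unique global minimizer. Put $\Phi(s)=s^3/3+s^4/2$, so that
$$J(u^*)=2\Phi(\tfrac14)-\tfrac3{128}=-\tfrac{14}{1536}.$$
For an arbitrary trajectory let $b=x_1(1)$. Then $x_1(t)\ge\max\{\frac14-t,\ b-1+t\}$. There are three cases.

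- If $x_1$ goes below $-\frac12$, this happens after time $\frac34$, and $b<-\frac14$. Therefore $J\ge\Phi(-\frac12)-\Phi(-\frac34)+\frac3{128}=-\frac7{1536}>J(u^*)$.
- If $x_1\ge-\frac12$ and $b>\frac34$, then $L(x_1)\ge0$ and $J\ge\Phi(\frac34)-\frac{15}{128}>0$.
- If $x_1\ge-\frac12$ and $b\le\frac34$, then $J\ge\Phi(\frac14)+\Phi(\max\{b,0\})-\frac3{32}b\ge J(u^*)$. Equality forces $b=\frac14$ and $x_1=x_1^*$.

Thus (H0) and (H3) hold as well.

Condition (A) is satisfied on the singular arc, because $D_+-D_-=2\partial_{x_1}$ and
$$[\partial_{x_1},[\partial_{x_1},D_+]]=L''(x_1)\,\partial_{x_2},\qquad L''(0)=2 .$$
The continuation of the first arc has $u_0=-1$ and $\bar\sigma(t)=-L(\frac14-t)$, so $\bar\sigma(1)=\frac9{32}>0$. Theorem 4.1 and Proposition 5.5 give
$$e^{-Cd}\ \le\ J^*-\hat J_d\ \le\ J^*-J_d\ \le\ Ce^{-cd}\qquad(d\ge d_0).$$
Under the assumptions of Theorem 4.1, therefore, neither finite nor superexponential convergence holds in general.
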